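\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator\Supp{supp}
\DeclareMathOperator\sgn{sgn}

\begin{document}

\title{Sign matrices and extremal copositive matrices with minimal zero supports of cardinality two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be an extremal copositive matrix. Hildebrand proved that every minimal zero of $A$ has exactly two positive entries if and only if $A$ is a positive diagonal scaling of an extremal $\{-1,0,1\}$ matrix with unit diagonal. We give a short proof from the definitions. If $A$ has unit diagonal and only such minimal zeros, then it stays copositive when a small multiple of its entrywise sign matrix is added or subtracted. By extremality it equals its sign matrix.
\end{abstract}

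\section{Introduction}

A real symmetric $n \times n$ matrix $A$ is \emph{copositive} if the form $x^TAx$ is nonnegative on the orthant $\mathbb R_+^n$. These matrices make up a convex cone ${\cal C}^n$. A matrix $A \in {\cal C}^n$ is \emph{extremal} if, whenever it is written as a sum of two copositive matrices, both summands are nonnegative multiples of $A$. Hoffman and Pereira~\cite{HP73} determined which matrices with unit diagonal and entries in $\{-1,0,1\}$ are copositive, and which of them are extremal.

A \emph{zero} of $A \in {\cal C}^n$ is a vector $u \in \mathbb R_+^n \setminus \{0\}$ with $u^TAu = 0$, and the \emph{support} of a vector $u \in \mathbb R_+^n$ is $\Supp u = \{i : u_i > 0\}$. Following~\cite{H14}, we call a zero \emph{minimal} if its support does not strictly contain the support of another zero. Thus the support of every zero contains that of a minimal one.

Hildebrand~\cite[Theorem 2.4]{H17} showed that the positive diagonal scalings of the extremal Hoffman--Pereira matrices are precisely the extremal matrices all of whose minimal zero supports have two elements. His proof rests on a criterion of Dickinson and Hildebrand~\cite[Theorem 17]{DH16}, which comes from their description of the feasible directions of ${\cal C}^n$. It says that a nonzero $A \in {\cal C}^n$ is extremal exactly when its multiples are the only symmetric matrices $X$ such that $(Xu)_k = 0$ for all minimal zeros $u$ of $A$ and all $k$ with $(Au)_k = 0$. He simplifies these equations by a result from~\cite{DDGH13}, encodes them in a graph on $n(n+1)/2$ vertices, and describes the solutions through the bipartite components of this graph.

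In this note we prove the theorem without the criterion, the graph, or any other cited result. The idea is to perturb $A$ in one explicit direction, the matrix $\sgn A$ with entries $\sgn A_{ij} \in \{-1,0,1\}$, where $\sgn 0 = 0$. This direction works because $a + b = 0$ implies $\sgn a + \sgn b = 0$.

To our knowledge this use of the sign matrix is new. The principle by which we check copositivity of the perturbed matrix $M$ is known: if $u \geq 0$ is nonzero and $Mu \geq 0$, then vectors whose support contains $\Supp u$ need not be tested. An idea of this kind underlies Dickinson's certificate of copositivity~\cite{D19}. The closest version is due to Kostyukova and Tchemisova~\cite[Theorem 1]{KT20}, who use it to describe the faces of ${\cal C}^n$. They also shrink a support by subtracting a minimal zero~\cite[proof of Theorem 2]{KT20}. All we need of this principle is the identity in~\eqref{descent} below.

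\section{Main result}

We first prove each implication for matrices with unit diagonal, and rescale at the end. The standard basis vectors are denoted by $e^1,\dots,e^n$, and inequalities between vectors are entrywise. If $A \in {\cal C}^n$ has unit diagonal and $i \neq j$, then
\begin{equation} \label{pair}
0 \leq (e^i+e^j)^TA(e^i+e^j) = 2(1 + A_{ij}).
\end{equation}
The first implication is easy, and the argument is essentially that of~\cite[Lemma 2.1]{H17}.

\begin{lemma} \label{easy}
If $A \in {\cal C}^n$ has unit diagonal and entries in $\{-1,0,1\}$, then every minimal zero support of $A$ has two elements.
\end{lemma}

\begin{proof}
Let $u$ be a minimal zero. The diagonal terms of $\sum_{i,j} A_{ij}u_iu_j = 0$ have a positive sum, so $A_{ij} = -1$ for some distinct $i,j \in \Supp u$. By~\eqref{pair} the vector $e^i + e^j$ is a zero, and minimality gives $\Supp u = \{i,j\}$.
\end{proof}

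The converse rests on the following lemma, which does not assume extremality.

\begin{lemma} \label{perturb}
Suppose that $A \in {\cal C}^n$ has unit diagonal and that every minimal zero support of $A$ has two elements. Then $M = A + \varepsilon \sgn A$ is copositive for all real $\varepsilon$ sufficiently close to $0$.
\end{lemma}

\begin{proof}
Consider the compact set
\[ K = \{ x \in \mathbb R_+^n : \|x\| = 1,\ x_ix_j = 0 \text{ whenever } A_{ij} = -1 \}. \]
We claim that for all $\varepsilon$ sufficiently close to $0$,
\begin{itemize}
\item[(a)] $x^TMx > 0$ for all $x \in K$;
\item[(b)] $M(e^i+e^j) \geq 0$ whenever $A_{ij} = -1$.
\end{itemize}

For (a), the support of any zero of $A$ contains the support $\{i,j\}$ of a minimal zero $v$, and
\[ 0 = v^TAv = (v_i - v_j)^2 + 2(1 + A_{ij})v_iv_j. \]
Both terms are nonnegative by~\eqref{pair}, so $A_{ij} = -1$. Hence no zero of $A$ lies in $K$. The form $x^TAx$ therefore has a positive minimum on $K$, which gives (a) for small $|\varepsilon|$.

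For (b), let $A_{ij} = -1$ and $u = e^i+e^j$. Since $u^TAu = 0$, for every index $k$ and all $s > 0$ we have
\[ 0 \leq (u + se^k)^TA(u + se^k) = 2s(A_{ki} + A_{kj}) + s^2. \]
Thus $A_{ki} + A_{kj} \geq 0$. If this sum is positive, then so is
\[ (Mu)_k = A_{ki} + A_{kj} + \varepsilon(\sgn A_{ki} + \sgn A_{kj}) \]
for small $|\varepsilon|$. If the sum is zero, then the two signs cancel as well, and $(Mu)_k = 0$. There are finitely many triples $i,j,k$, so (b) follows.

Now fix $\varepsilon$ such that (a) and (b) hold. If $M$ is not copositive, choose $x \in \mathbb R_+^n$ with $x^TMx < 0$ and with as few positive entries as possible. By (a) we have $x/\|x\| \notin K$, so $A_{ij} = -1$ for some $i,j \in \Supp x$. Put $t = \min(x_i,x_j)$ and $y = x - t(e^i+e^j)$. Then $y$ is nonnegative and has fewer positive entries than $x$, while (b) gives
\begin{equation} \label{descent}
x^TMx - y^TMy = t\,(x+y)^TM(e^i+e^j) \geq 0.
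\end{equation}
Hence $y^TMy < 0$, contrary to the choice of $x$.
\end{proof}

\begin{lemma} \label{converse}
If the matrix $A$ in Lemma~\ref{perturb} is extremal, then $A = \sgn A$.
\end{lemma}

\begin{proof}
For small $\varepsilon > 0$, Lemma~\ref{perturb} shows that both summands in
\[ A = \tfrac12(A + \varepsilon\sgn A) + \tfrac12(A - \varepsilon\sgn A) \]
are copositive. By extremality the first is a multiple of $A$, and hence so is $\sgn A$. Both $A$ and $\sgn A$ have unit diagonal, so they are equal.
\end{proof}

Hildebrand's theorem now follows by scaling.

\begin{theorem}
For an extremal matrix $A \in {\cal C}^n$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] The support of every minimal zero of $A$ has cardinality two.
\item[(ii)] $A = D\Sigma D$, where $D$ is diagonal and positive definite, and $\Sigma \in {\cal C}^n$ is extremal, has unit diagonal, and has all its entries in $\{-1,0,1\}$.
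\end{itemize}
\end{theorem}

\begin{proof}
For positive definite diagonal $D$, the map $X \mapsto DXD$ is a linear bijection of ${\cal C}^n$ onto itself, so it preserves extremality. It also preserves minimal zero supports, because $u$ is a zero of $DXD$ exactly when $Du$ is a zero of $X$. Thus (ii) implies (i) by Lemma~\ref{easy}.

Under (i) no $e^i$ is a zero of $A$, so all $A_{ii}$ are positive. Let $D$ be diagonal with $D_{ii} = \sqrt{A_{ii}}$. Then $\Sigma = D^{-1}AD^{-1}$ is extremal, has unit diagonal, and satisfies (i). Lemma~\ref{converse} gives $\Sigma = \sgn \Sigma$, which proves (ii).
\end{proof}

The proof also explains where the values $-1,0,1$ come from. Lemma~\ref{perturb} uses only that $\sgn$ is an odd function, and these three values are the only common fixed points of all odd functions $f$ with $f(1) = 1$.

\end{document}
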